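\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\wid}{wid}

\title{Optimal Online Ambiguity Sets for Parameterized Dynamical
Environments under Arbitrary Disturbances}
\author{Claude}
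\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fully observed dynamical environment whose drift is an unknown
linear function of $p$ known regressors and whose $n$-dimensional additive
disturbance has an arbitrary unknown distribution. From one closed-loop
trajectory, we build ambiguity sets that contain the conditional distribution
of the next state at all times with high confidence. First, we show that at all
but $\tilde O(p(n+p)/\epsilon^2)$ times these sets determine the violation
probability of every polyhedral constraint to accuracy $\epsilon$ per face, up
to a shift of the faces whose size enters the bound only logarithmically. No
moment, density, symmetry, noise bound or excitation is required, and each face
is handled by a logarithmic number of convex programs. Second, we prove that
this count is optimal up to logarithmic factors, even when the disturbance is
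known to be standard Gaussian. We also treat environments that change abruptly
at unknown times.
\end{abstract}

\section{Introduction}

Robots and other autonomous systems need to know how likely their next move is
to break a safety constraint. This probability depends on the drift of the
environment and on the distribution of its disturbances, and often neither is
available in advance. The two are hard to learn together. A disturbance can be
read from the data only after the drift is subtracted, while error bounds for
the drift usually presuppose knowledge of the disturbance. Moreover, a tiny
error in the drift can carry a large probability mass across a constraint
boundary. We ask how much data is needed to certify such probabilities online
when nothing is known about the disturbance distribution.

When the model is given and only the disturbance is unknown, one can use
scenario methods~\cite{CG08} or Wasserstein ambiguity
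sets~\cite{BCM21,GHLL26}. Li, Fooladivanda and Mart\'inez~\cite{LFM20} posed the
problem for an unknown, linearly parameterized drift, and applied their sets to
online optimization in~\cite{LFM21}. Their radius requires a known subGaussian
constant, suffers from the curse of dimensionality, and includes a
parameter-error term that does not decrease with the sample size. Related
constructions use regression residuals~\cite{KBL24} or sampled
models~\cite{ML22}. Self-normalized bounds handle feedback without
excitation~\cite{APS11}, and they control the next-state distribution when the
noise is Gaussian~\cite{KKLOS20}. The theory of residual empirical processes
allows an unknown distribution, but it is asymptotic and uses a regular
density~\cite{Koul02,Mammen96}. Without a model, informative conditional
coverage is impossible~\cite{BCRT21}. Online conformal methods control coverage
given the past either on average over the current covariate~\cite{LRC26}, or
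under regularity conditions on a linear quantile model~\cite{AMHD25}.

The closest techniques come from robust parameter estimation. Huber regression
at a given scale succeeds with a small fraction of inliers, for Gaussian
designs, or for fixed well-spread designs with symmetric noise~\cite{DNS21}.
Estimators that adapt to an unknown noise shape are studied
in~\cite{CV25,CS26}. We borrow the local curvature argument of~\cite{DNS21},
where repeated refinement of an estimate also appears, the online weights
of~\cite{HZZG22}, and the smoothed quantile loss of~\cite{FGH21}. In contrast
with these works, our target is the whole conditional distribution, and the
guarantee must hold uniformly over all noise distributions and feedback laws.

\noindent\textit{Statement of Contributions:}
We construct online ambiguity sets that are valid for every disturbance
distribution, and we bound their width along every trajectory
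(Theorem~\ref{thm:main}). To our knowledge, this is the first
distribution-free band of Dvoretzky--Kiefer--Wolfowitz type~\cite{DKW56} for
the next state of an unknown system under feedback. The main new step shows
that, whenever the band is too wide, the place where it is widest identifies a
convex regression that halves the uncertainty in the drift
(Theorem~\ref{thm:learn}). We then allow the drift and the disturbance
distribution to change abruptly (Theorem~\ref{thm:switch}). Finally, a lower
bound for known Gaussian noise shows that complete ignorance of the disturbance
costs only logarithmic factors in the worst case (Theorem~\ref{thm:lower}).
Notation is collected in the footnote.\footnote{We write $\|\cdot\|$ for the
Euclidean and the induced matrix norm, $e_1$ for the first coordinate vector,
$\one$ for an indicator, $\#$ for cardinality, $A\triangle A'$ for a symmetric
difference, and $\cN(\mu,\Sigma)$ for a Gaussian distribution. The letter $C$
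denotes a universal constant whose value may change between statements, and
$\tilde O$ hides logarithmic factors. Learning procedures may be randomized and
are assumed measurable.}

\section{Problem Statement}\label{sec:problem}

The state $x_t\in\R^n$ is observed and obeys
\begin{equation}\label{eq:env}
x_{t+1}=f(t,x_t,d_t)+w_t,\qquad t=0,\dots,T-1,
\end{equation}
where the input $d_t$ may depend on the past in any way.

\begin{assumption}[Independent and stationary disturbances]\label{as:noise}
There is a filtration $(\cF_t)$ such that $x_t$ and $d_t$ are
$\cF_t$-measurable, while $w_t$ is $\cF_{t+1}$-measurable, is independent of
$\cF_t$, and has distribution $\WW$. The distribution $\WW$ on $\R^n$ is
unknown and arbitrary.
\end{assumption}

\begin{assumption}[Regressor class]\label{as:class}
We have $f=\Theta\phi$, where $\Theta\in\R^{n\times p}$ is unknown and
$\phi(t,x,d)\in\R^p$ is a known measurable map with first component $1$.
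\end{assumption}

A linear combination of $p_0$ vector-valued predictors, as in~\cite{LFM20}, has
this form with $p\le 1+np_0$. We write $\phi_t(d):=\phi(t,x_t,d)$ and
$\phi_t:=\phi_t(d_t)$. Fix a confidence parameter $\beta\in(0,1)$ and a spatial
tolerance $\delta>0$.

\begin{assumption}[Crude bound]\label{as:M}
We know an integer $M\ge\max\{10,T,p,1/\beta,1/\delta,\|\Theta\|\}$ such that
$\|\phi_t\|\le M$ for all $t<T$.
\end{assumption}

Only $\ln M$ enters the guarantees, and Remark~\ref{rem:unbounded} removes the
need to bound $T$ and $\phi_t$ in advance. Let $\PP_{t+1}(d)$ be the translate
of $\WW$ by $\Theta\phi_t(d)$. It is the conditional distribution of $x_{t+1}$
if the input $d$ is applied. We seek sets $\cP_{t+1}(d)$, computed from the
data available at time $t$, such that
\begin{equation}\label{eq:valid}
\Prob\big(\PP_{t+1}(d)\in\cP_{t+1}(d)\text{ for all }t<T\text{ and all }d\big)
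\ge1-\beta .
\end{equation}
Validity for all $d$ at once allows the sets to be used for choosing the input.

We measure the size of a set by what it says about constraints. Let $\cA_J$ be
the class of events that a polyhedral constraint with $J$ faces is violated.
For unit vectors $v_j$ and scalars $b_j$, such an event and its shifted version
are
\[
A=\bigcup_{j=1}^J\{x: v_j^\top x>b_j\},\qquad
A^\delta:=\bigcup_{j=1}^J\{x: v_j^\top x>b_j+\delta\}.
\]
The \emph{width} of a set of distributions is
\begin{equation}\label{eq:width}
\wid_\delta(\cP):=\sup_{\PP,\QQ\in\cP}\ \sup_{J\ge1,\ A\in\cA_J}
\frac{\sqrt{\PP(A^\delta)}-\sqrt{\QQ(A)}}{J}\le 1,
\end{equation}
with $\wid_\delta(\emptyset):=0$. If $\cP$ contains the true distribution
$\PP_{t+1}$ and has width at most $\epsilon$, then
\[
\PP_{t+1}(A^\delta)\le\sup_{\PP\in\cP}\PP(A^\delta)
\le\Big(\sqrt{\PP_{t+1}(A)}+J\epsilon\Big)^2 .
\]
Thus the worst-case risk is an upper bound on the true risk and, up to the
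shift $\delta$, is nearly equal to it. The square roots make the error of order
$\epsilon^2$ for rare events. Some restriction on the events is necessary,
since an arbitrary distribution cannot be learned in total variation.

\begin{example}[A disturbance with an atom]\label{ex:atom}
Let $x_{t+1}=\theta d_t+w_t$ with $d_t=\pm1$, where $w_t$ is zero with
probability $1/2$ and standard Gaussian otherwise. Least squares misses
$\theta$, and hence the position of the atom, by order $t^{-1/2}$. A
Wasserstein ball of radius $2\delta$ around the true distribution contains its
translate by $2\delta$, so its width exceeds $1/3$. These tools therefore call
for order $\delta^{-2}$ samples. The dependence on $\delta$ obtained below is
$\ln^2(1/\delta)$.
\end{example}

\begin{remark}[Prediction over several steps]
The proofs use~\eqref{eq:env} only as a regression with predictable regressors.
Consider a linear time-invariant system whose inputs are chosen in blocks of
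$H$ steps. The stacked states of a block are linear in its initial state and
inputs, plus a vector that is independent and identically distributed across
blocks. Since $\WW$ may have dependent components, our results apply to the
joint distribution of the next $H$ states.
\end{remark}

\section{Characterization of Violation Probabilities under a Known Drift}

Fix an integer $1\le N\le M$, the number of scenarios, and put
\begin{equation}\label{eq:r}
D:=(n+p)\ln M,\qquad r=r_N:=\sqrt{200D/N}.
\end{equation}
Let $\cT$ consist of the first $N$ times accepted by a rule that decides on
time $k$ using $\cF_k$. If $f$ is known, then once these times have passed we
can form, as in~\cite{LFM20}, the \emph{exact scenarios}
\[
\xi_k:=f(t,x_t,d)+x_{k+1}-f(k,x_k,d_k)=\Theta\phi_t(d)+w_k,\qquad k\in\cT .
\]
Let $\QQ_{t+1}(d)$ be their empirical distribution. The following consequence
of Vapnik--Chervonenkis theory is our benchmark.

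\begin{lemma}[Ambiguity set from exact scenarios]\label{lem:perfect}
With probability at least $1-M^{-4}$, for all $t>\max\cT$, all $d$, all $J$ and
all $A\in\cA_J$,
\begin{equation}\label{eq:perfect}
\Big|\sqrt{\QQ_{t+1}(d)(A)}-\sqrt{\PP_{t+1}(d)(A)}\Big|\le\sqrt J\,r/2 .
\end{equation}
\end{lemma}

All proofs are deferred to the Appendix.

\section{Characterization of Violation Probabilities under an Unknown Drift}

When $\Theta$ is unknown, we enclose each projected scenario $v^\top\xi_k$ in an
interval. How short the intervals must be depends on $\WW$, as
Example~\ref{ex:atom} shows. It turns out that any concentration of $\WW$ that
makes short intervals necessary also makes them attainable.

We first limit the influence of each observation. With $\lambda:=M^{-12}$ and
$V_0:=\lambda I$, let
\begin{equation}\label{eq:weights}
\omega_k:=\min\big\{1,\,(N\phi_k^\top V_k^{-1}\phi_k)^{-1/2}\big\},\qquad
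V_{k+1}:=V_k+\omega_k^2\phi_k\phi_k^\top .
\end{equation}
A time $k$ is \emph{regular} if $\omega_k=1$. From now on, $\cT$ is the set of
the first $N$ regular times. A pair $(t,d)$ is \emph{$N$-ready} if at least $N$
regular times precede $t$ and $\phi_t(d)^\top V_t^{-1}\phi_t(d)\le1/N$.

Fix an $N$-ready pair and a unit vector $v$, and put $y_k:=v^\top x_{k+1}$. For
an estimate $z\in\R^p$ and a scale $h>0$, define the residuals, their tail
function and its largest gap by
\begin{equation}\label{eq:gap}
\hat\nu_k:=y_k-z^\top\phi_k,\qquad
\hat S(s):=\frac{\#\{k\in\cT:\hat\nu_k>s\}}{N},\qquad
G:=\max_{s\in\R}\Big(\sqrt{\hat S(s-h)}-\sqrt{\hat S(s+h)}\Big).
\end{equation}
Let $\psi_h(a):=\min\{1,\max\{0,\frac12+\frac a{10h}\}\}$. Given a maximizer
$s$ in~\eqref{eq:gap}, define a level and a convex loss by
\begin{equation}\label{eq:loss}
\tau:=\frac1N\sum_{k\in\cT}\psi_h(\hat\nu_k-s),\qquad
\cL(z'):=\sum_{k<t}\omega_k\int_0^{y_k-z'^\top\phi_k}\big(\psi_h(a)-\tau\big)\,da .
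\end{equation}
The loss is bounded below because $\tau\in[0,1]$. Algorithm~\ref{alg:refine}
repeatedly minimizes it over $\cZ:=\R\times[-M,M]^{p-1}$.

\begin{algorithm}[h]
\caption{$\mathrm{Refine}(t,N,v)$}\label{alg:refine}
\begin{algorithmic}[1]
\State $z\gets0$, $h\gets M^3$;
\Loop
\State Compute $G$ and a maximizer $s$ from~\eqref{eq:gap};
\State \textbf{if} $G\le600r$ or $4h\le\delta$ \textbf{then return} $(z,h)$;
\State Form $\tau$ and $\cL$ from~\eqref{eq:loss};
\State Replace $z$ by any point of $\cZ$ with $\cL(z)\le\inf_{\cZ}\cL+h$;
\State $h\gets h/2$;
\EndLoop
\end{algorithmic}
\end{algorithm}

Denote the output by $(z_v,h_v)$, and define the \emph{learned scenarios}
\[
\hat\xi_k(v):=z_v^\top\phi_t(d)+y_k-z_v^\top\phi_k,\qquad k\in\cT.
\]
For $A\in\cA_J$, the fractions of scenarios that possibly and that certainly
violate the constraint are
\[
\pi^{\pm}(A):=\frac1N\#\big\{k\in\cT:\ \hat\xi_k(v_j)\pm2h_{v_j}>b_j
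\text{ for some }j\big\}.
\]
Let $\cP^N_{t+1}(d)$ be the set of distributions $\PP$ such that
\begin{equation}\label{eq:set}
\sqrt{\pi^-(A)}-\sqrt J\,r/2\le\sqrt{\PP(A)}\le\sqrt{\pi^+(A)}+\sqrt J\,r/2
\qquad\text{for all $J$ and }A\in\cA_J .
\end{equation}
Finally, take the largest power of two $N\le T$ for which $(t,d)$ is $N$-ready,
and set
\[
\cP_{t+1}(d):=\cP^N_{t+1}(d),\qquad \epsilon_t(d):=\min\{1,2401\,r_N\}.
\]
If there is no such $N$, let $\cP_{t+1}(d)$ contain all distributions and let
$\epsilon_t(d):=1$. The number $\epsilon_t(d)$ depends on the data only through
the regressors. We compare it with the \emph{effective sample size}
\begin{equation}\label{eq:Nstar}
N^\star_t(d):=\inf\Big\{\sum_{k<t}\min\{1,(u^\top\phi_k)^2\}:\
u\in\R^p,\ u^\top\phi_t(d)=1\Big\}.
\end{equation}

\begin{theorem}[Distribution-free dynamic ambiguity set]\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:M} hold, and let
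$\Lambda:=p(n+p)\ln^2M$. Then:
\begin{enumerate}
\item[(i)] The sets $\cP_{t+1}(d)$ satisfy~\eqref{eq:valid}.
\item[(ii)] On every trajectory, for all $t<T$ and all $d$,
\[
\wid_\delta(\cP_{t+1}(d))\le\epsilon_t(d)\le C\sqrt{\Lambda/N^\star_t(d)} .
\]
\item[(iii)] On every trajectory, for all $\epsilon\in(0,1)$,
\[
\#\{t<T:\ \epsilon_t(d_t)>\epsilon\}\le C\Lambda/\epsilon^2 .
\]
\end{enumerate}
\end{theorem}

None of these bounds depends on $\WW$, and part~(iii) needs no excitation. If
the regressors are exciting, in the sense that
$\sum_{k<t}\min\{1,(u^\top\phi_k)^2\}\ge\kappa t\min\{1,\|u\|^2\}$ for all $u$,
then $N^\star_t(d)\ge\kappa t/\|\phi_t(d)\|^2$. Part~(ii) then gives the rate
$t^{-1/2}$ in every dimension. The validity claim~(i) rests on the next result.

\begin{theorem}[Learning of the exact scenarios]\label{thm:learn}
Let Assumptions~\ref{as:noise}--\ref{as:M} hold and fix $N\le M$. There is an
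event of probability at least $1-M^{-3}$ on which~\eqref{eq:perfect} holds and,
for every $N$-ready $(t,d)$ and every unit vector $v$,
\begin{equation}\label{eq:enclose}
|\hat\xi_k(v)-v^\top\xi_k|\le2h_v,\qquad k\in\cT .
\end{equation}
On the same event, either $4h_v\le\delta$ or
\begin{equation}\label{eq:modulus}
\sup_{a\in\R}\Big(\sqrt{\WW(v^\top w>a-h_v)}-\sqrt{\WW(v^\top w>a+h_v)}\Big)
\le1202\,r .
\end{equation}
\end{theorem}

By~\eqref{eq:modulus}, the accuracy adapts to the disturbance. Suppose that $r$
is small and that the tolerance has not been reached. If $v^\top w$ is Gaussian
or Cauchy with scale $\sigma$, then $h_v=O(\sigma\sqrt{D/N})$. If it is uniform
on an interval of length $\sigma$, then $h_v=O(\sigma D/N)$. If it has an atom
of mass above $2404r$, then~\eqref{eq:modulus} is impossible, so the algorithm
reaches the tolerance.

\begin{remark}[Zero tolerance]\label{rem:zero}
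The proof of Theorem~\ref{thm:learn} uses $\delta\ge1/M$ only to
obtain~\eqref{eq:energy}, and that inequality is automatic when
$V_t\succeq2\lambda I$. The event in the theorem does not depend on $\delta$.
Under this very weak excitation condition we may therefore keep $M$ fixed and
intersect the sets $\cP^N_{t+1}(d)$ over all $\delta>0$. The intersection is
valid and satisfies $\wid_0\le2401r$. In particular, it confines the conditional
distribution function of every projection of $x_{t+1}$ to a band of height
$O(r)$.
\end{remark}

\begin{remark}[Unbounded regressors and horizon]\label{rem:unbounded}
Suppose only that $M\ge\max\{10,p,1/\beta,1/\delta,\|\Theta\|\}$. For $i\ge0$,
consider the construction with bound and horizon $M_i:=M^{2^i}$. At time $t$, use
the smallest $i$ with $M_i>\max\{t,\|\phi_0\|,\dots,\|\phi_{t-1}\|\}$. To analyze
copy $i$, replace every regressor of norm above $M_i$ by $e_1$. This does not
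alter its data while it is in use. The proof below bounds the total failure
probability by $\sum_iM_i^{-2}\le\beta$, and the counts in~(iii) form a geometric
series. Hence~(i) holds for all times, and~(iii) holds for every $T$ with $M$
replaced by $\max\{M,T,\max_{t<T}\|\phi_t\|\}$.
\end{remark}

\noindent\textbf{Online Procedure:}
At each time we update~\eqref{eq:weights} for every power of two $N\le T$. To
bound the probability of a given event, we call Algorithm~\ref{alg:refine} once
per face and evaluate~\eqref{eq:set}. A call makes $O(\ln M)$ passes. Each pass
sorts $N$ residuals and approximately solves a convex piecewise-quadratic
program with $p$ variables and $t$ terms. The output $(z_v,h_v)$ does not depend
on $d$, so it can be reused while optimizing the input.

The procedure also tracks abrupt changes. Let $(\Theta_t,\WW_t)$ be
$\cF_t$-measurable with $\|\Theta_t\|\le M$, and let
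$x_{t+1}=\Theta_t\phi_t+w_t$, where $w_t$ has conditional distribution $\WW_t$
given $\cF_t$. Let $K$ be the number of times this pair changes. Given
$\epsilon\in(0,1)$, take the smallest power of two $N$ with
$2401r_N\le\epsilon$. Start a new copy of the construction at every time. At
$(t,d)$, report the set $\cP^N_{t+1}(d)$ of the most recently started copy for
which the pair is $N$-ready. If there is none, report all distributions.

\begin{theorem}[Abruptly changing environments]\label{thm:switch}
With probability at least $1-\beta$, at all but $C(K+1)\Lambda/\epsilon^2$ times
$t<T$, the set reported at $(t,d_t)$ contains the conditional distribution of
$x_{t+1}$ and has width at most $\epsilon$.
\end{theorem}

Neither $K$ nor a window length has to be supplied. The changes may be triggered
by the state, as for the vehicle of~\cite{LFM20} that crosses road zones. The
theorem bounds the total duration of the resulting transients.

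\section{Optimality of the Characterization}

We now show that Theorem~\ref{thm:main} cannot be substantially improved, even
by a procedure that is told $\WW$ and has unlimited computation.

\begin{theorem}[Lower bounds on the width]\label{thm:lower}
Let $\beta\le0.1$.
\begin{enumerate}
\item[(i)] There is a universal $c_0>0$ with the following property. Let $p\ge2$,
$\phi=(1,d)$ with $\|d\|\le1$, $\WW=\cN(0,I)$, $\delta\le\epsilon\le c_0$ and
$T\le c_0\,p(n+p)/\epsilon^2$. Consider any procedure that
satisfies~\eqref{eq:valid} for all $\|\Theta\|\le1$ and all feedback laws. Then,
for some such $\Theta$ and feedback law, with probability at least $3/4$,
\[
\wid_\delta(\cP_{t+1}(d_t))>\epsilon\qquad\text{for every }t<T .
\]
\item[(ii)] Let $\phi_0,\dots,\phi_{t-1},\phi_t(d)$ be any deterministic
regressors. There are $\delta_0>0$ and $\WW$ with the following property. If a
procedure satisfies~\eqref{eq:valid} for this $\WW$ and all $\|\Theta\|\le1$,
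then under $\Theta=0$, for $0\le\delta\le\delta_0$, with probability at least
$0.6$,
\[
\wid_\delta(\cP_{t+1}(d))\ge\frac1{70\sqrt{1+N^\star_t(d)}} .
\]
\end{enumerate}
\end{theorem}

By~(i), the count in Theorem~\ref{thm:main}(iii) is optimal in $n$, $p$ and
$\epsilon$ jointly, up to the factor $\ln^2M$. By~(ii), for each fixed design
and small tolerance, $N^\star_t(d)$ determines the best distribution-free width
up to a factor $O(\sqrt\Lambda)$. Part~(ii) also explains the tolerance. The
bounded regressors $\phi_t=(1,2^{t-T})$ have $N^\star_t(d_t)\le1/3$ at all
times, so Theorem~\ref{thm:main} cannot hold for $\wid_0$ without a condition
such as that of Remark~\ref{rem:zero}.

\section{Conclusions}

We showed that the violation probabilities of an unknown parameterized
environment can be certified online under an arbitrary disturbance
distribution. The method uses convex programs only, and in the worst case it
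needs no more data, up to logarithmic factors, than is necessary under known
Gaussian noise. The numerical constants were chosen to keep the proofs short
and are too conservative for direct use. Reducing them, and closing the
remaining $\ln^2M$ gap, are left open.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We rely on two known inequalities.

\noindent\textbf{(a) Relative deviations}~\cite[Theorem~5.1]{BBL05}. Suppose a
class of sets cuts out at most $\Pi(m)$ subsets from any $m$ points. Let $\WW_m$
be the empirical distribution of $m$ independent draws from $\WW$. With
probability at least $1-\gamma$, every set $A$ in the class satisfies
\begin{equation}\label{eq:VC}
\big|\sqrt{\WW_m(A)}-\sqrt{\WW(A)}\big|
\le2\sqrt{\frac{\ln\Pi(2m)+\ln(8/\gamma)}{m}} .
\end{equation}
This combines the two one-sided bounds of the cited theorem with
$\sqrt a-\sqrt b\le(a-b)/\sqrt a$ for $a>b\ge0$. By Sauer's lemma, we may take
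$\Pi(m)=(m+1)^{J(n+1)}$ for $\cA_J$, and $\Pi(m)=(m+1)^{2(n+1)}$ for symmetric
differences of two halfspaces.

\noindent\textbf{(b) Freedman's inequality}~\cite{Freedman75}. Let $X_t$ be a
martingale with $X_0=0$, increments bounded by $1$ in absolute value, and
predictable quadratic variation $\langle X\rangle_t$. For $\sigma^2\ge0$ and
$a>0$,
\begin{equation}\label{eq:Freedman}
\Prob\big(\exists t:\ |X_t|\ge\sqrt{2\sigma^2a}+a,\ \langle X\rangle_t\le\sigma^2\big)
\le2e^{-a}.
\end{equation}

We extend the disturbances beyond the horizon by independent draws from $\WW$,
and we write $|u|_t:=(u^\top V_tu/N)^{1/2}$.

\begin{lemma}[Properties of the weights]\label{lem:weights}
For all $u\in\R^p$ and $k<t\le T$,
\begin{equation}\label{eq:spread}
|\omega_ku^\top\phi_k|\le|u|_t,\qquad
\sum_{k<t}(\omega_ku^\top\phi_k)^2=N|u|_t^2-\lambda\|u\|^2 .
\end{equation}
If $(t,d)$ is $N$-ready, then $|u^\top\phi_t(d)|\le|u|_t$. The number $Z$ of
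irregular times before $T$ satisfies $Z+N\le24pN\ln M$.
\end{lemma}

\begin{proof}
We have $\omega_k^2\phi_k^\top V_k^{-1}\phi_k\le1/N$ and $V_k\preceq V_t$. The
bounds by $|u|_t$ follow from the Cauchy--Schwarz inequality, and the identity
follows from~\eqref{eq:weights}. An irregular time multiplies $\det V_k$ by
$1+1/N\ge2^{1/N}$, and no time decreases it. Since $\|V_T\|\le\lambda+M^3$, we
get $2^{Z/N}\le(1+M^{15})^p\le M^{16p}$. Thus $Z\le23.1\,pN\ln M$, and the last
claim follows from $M\ge10$.
\end{proof}

\begin{lemma}[Weighted deviations under feedback]\label{lem:dev}
With probability at least $1-2M^{-4}$, for all $t\le T$, all $u$ with
$|u|_t\le1$, all $A\in\cA_1$ and $j\in\{1,2\}$,
\[
\Big|\frac1N\sum_{k<t}(\omega_ku^\top\phi_k)^j\big(\one_A(w_k)-\WW(A)\big)\Big|
\le r\sqrt{\WW(A)}+r^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (A finite family of halfspaces):}
Apply~\eqref{eq:VC} to symmetric differences of halfspaces, with $m=M$ and
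$\gamma=M^{-4}$. The square of its right side is at most
$(16(n+1)+20)\ln M/M\le26D/M$. Fix one deterministic sample for which this
inequality holds, and choose one halfspace for each subset of the sample that a
halfspace cuts out. This gives a deterministic family $\mathcal H$ of size at
most $M^{2(n+1)}$, such that each $A\in\cA_1$ has a partner $A'\in\mathcal H$
with
\[
\WW(A\triangle A')\le26D/M .
\]
Now apply the same inequality to $w_0,\dots,w_{M-1}$. With probability at least
$1-M^{-4}$, each such $A\triangle A'$ contains at most $104D$ of these points.
On this event, for any numbers $|g_k|\le1$, replacing $A$ by $A'$ changes
$\sum_{k<t}g_k(\one_A(w_k)-\WW(A))$ by at most $130D$.

\noindent\textbf{Step 2 (A finite family of martingales):}
Let $\mathcal U$ be an $M^{-3}$-net of the ball of radius $M^7$ in $\R^p$, of
size at most $(3M^{10})^p\le M^{11p}$. For $u'\in\mathcal U$ and $j\in\{1,2\}$,
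let $g_k$ be the $j$th power of the projection of $\omega_ku'^\top\phi_k$ onto
$[-1,1]$. It is $\cF_k$-measurable. For $A'\in\mathcal H$, the martingale
\[
X_t:=\sum_{k<t}g_k\big(\one_{A'}(w_k)-\WW(A')\big)
\]
has $\langle X\rangle_t\le\WW(A')\sum_{k<t}g_k^2$. Use~\eqref{eq:Freedman} with
$\sigma^2=2N\WW(A')$ and $a=11D$. Outside an event of probability at most
$4M^{11p+2(n+1)}e^{-11D}\le M^{-4}$, all these martingales satisfy
\[
|X_t|\le\sqrt{44ND\,\WW(A')}+11D\qquad\text{whenever }\sum_{k<t}g_k^2\le2N .
\]

\noindent\textbf{Step 3 (Approximation):}
If $|u|_t\le1$, then $\|u\|^2\le N/\lambda\le M^{13}$, so some $u'\in\mathcal U$
is within $M^{-3}$ of $u$. By~\eqref{eq:spread} and $\|\phi_k\|\le M$, we have
$|g_k-(\omega_ku^\top\phi_k)^j|\le2M^{-2}$ for $k<t$, and
$\sum_{k<t}g_k^2\le N+2/M\le2N$. Hence $N$ times the quantity in the statement
is at most
\[
\sqrt{44ND\,(\WW(A)+26D/M)}+11D+130D+2/M\le\sqrt{44ND\,\WW(A)}+176D ,
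\]
where we used $N\le M$. By~\eqref{eq:r}, this is at most
$N(r\sqrt{\WW(A)}+r^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perfect}]
Accept all times beyond the horizon, so that the accepted times
$k_1<k_2<\cdots$ are finite. The event $\{k_i=k\}$ and the disturbances before
time $k$ are $\cF_k$-measurable, while $w_k$ is independent of $\cF_k$.
Therefore $w_{k_1},\dots,w_{k_N}$ are independent with distribution $\WW$. Let
$\WW_\cT$ be their empirical distribution. Apply~\eqref{eq:VC} to $\cA_J$ with
$m=N$ and $\gamma=2^{-J}M^{-4}$, and sum the failure probabilities over $J$.
Since $\ln\Pi(2N)+\ln(8/\gamma)\le J(2(n+1)+6)\ln M\le5JD$, we obtain
\begin{equation}\label{eq:noiseVC}
\big|\sqrt{\WW_\cT(A)}-\sqrt{\WW(A)}\big|\le\sqrt J\,r/2
\qquad\text{for all $J$ and }A\in\cA_J
\end{equation}
with probability at least $1-M^{-4}$. Each $\cA_J$ is closed under
translations, so~\eqref{eq:perfect} follows.
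\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Theorem~\ref{thm:learn}, which is proved independently below.

\noindent\textbf{Step 1 (Validity):}
With probability at least $1-M^{-2}\ge1-\beta$, the events of
Theorem~\ref{thm:learn} hold for all $N\le T$. For every $N$-ready pair,
\eqref{eq:enclose} then gives $\pi^-(A)\le\QQ_{t+1}(d)(A)\le\pi^+(A)$. Together
with~\eqref{eq:perfect}, this shows that $\PP_{t+1}(d)$
satisfies~\eqref{eq:set}.

\noindent\textbf{Step 2 (Width):}
Fix $A\in\cA_J$, and put $U:=\pi^+(A^\delta)$ and $L:=\pi^-(A)$. Let $U_j$ and
$L_j$ be the fractions of $k\in\cT$ for which $\hat\xi_k(v_j)$ exceeds
$b_j+\delta-2h_{v_j}$ and $b_j+2h_{v_j}$, respectively. An index counted by $U$
but not by $L$ is counted by some $U_j$ but not by $L_j$. For each $j$ the two
index sets are nested, so
\[
U-L\le\sum_{j=1}^J\max\{U_j-L_j,0\}.
\]
If $4h_{v_j}\le\delta$, then $U_j\le L_j$. Otherwise the algorithm stopped with
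$G\le600r$. The two thresholds differ by less than $4h_{v_j}$, and the
$\hat\xi_k(v_j)$ are a common translate of the residuals. Hence
$\sqrt{U_j}-\sqrt{L_j}\le2G\le1200r$. Since $U_j\le U$, in both cases
$U_j-L_j\le2400r\sqrt U$. It follows that $\sqrt U-\sqrt L\le2400Jr$. For $\PP$
and $\QQ$ satisfying~\eqref{eq:set}, we conclude that
\[
\sqrt{\PP(A^\delta)}-\sqrt{\QQ(A)}\le2400Jr+\sqrt J\,r\le2401Jr .
\]
Thus $\wid_\delta(\cP^N_{t+1}(d))\le2401r_N$ on every trajectory.

\noindent\textbf{Step 3 (Effective sample size):}
Let $N$ be a power of two with $24pN\ln M\le N^\star_t(d)$. By
Lemma~\ref{lem:weights}, $Z+N\le N^\star_t(d)$. The choice $u=e_1$
in~\eqref{eq:Nstar} gives $N^\star_t(d)\le t$, so at least $N$ regular times
precede $t$. Next put $\ell:=\phi_t(d)^\top V_t^{-1}\phi_t(d)$ and
$u:=V_t^{-1}\phi_t(d)/\ell$. Bounding each irregular term in~\eqref{eq:Nstar} by
$1$ gives
\[
N^\star_t(d)\le Z+u^\top V_tu=Z+1/\ell .
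\]
Hence $\ell\le1/N$, and $(t,d)$ is $N$-ready. If such an $N$ exists, the largest
one is at least $N^\star_t(d)/(48p\ln M)$, which gives the second inequality
in~(ii). If none exists, that inequality follows from $\epsilon_t(d)\le1$.

\noindent\textbf{Step 4 (Number of wide sets):}
Let $N$ be the smallest power of two with $2401r_N\le\epsilon$, so that
$N\le CD/\epsilon^2$. If $N>T$, then~(iii) is immediate. Otherwise,
$\epsilon_t(d_t)>\epsilon$ implies that $(t,d_t)$ is not $N$-ready. Then $t$ is
irregular or is one of the first $N$ regular times. There are at most
$Z+N\le24pN\ln M\le C\Lambda/\epsilon^2$ such times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We work on the event where~\eqref{eq:noiseVC} and Lemma~\ref{lem:dev} hold. Its
probability is at least $1-3M^{-4}\ge1-M^{-3}$. The rest of the argument is
deterministic. Fix an $N$-ready pair $(t,d)$ and a unit vector $v$, and put
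$\theta:=\Theta^\top v$. We claim that, at the start of every pass of
Algorithm~\ref{alg:refine},
\begin{equation}\label{eq:inv}
|z-\theta-be_1|_t\le h\qquad\text{for some }b\in\R .
\end{equation}
The offset $b$ is needed because $\WW$ has no prescribed center. Initially the
claim holds with $b=0$, since $|\theta|_t^2\le(\lambda+M^3)M^2\le M^6$.

Suppose that~\eqref{eq:inv} holds. For $s\in\R$, put
\[
\nu_k:=v^\top w_k-b-s,\qquad S(a):=\WW(\{w:\ v^\top w-b-s>a\}).
\]
For $k\in\cT$ we have $\omega_k=1$, so~\eqref{eq:spread} gives
$|\hat\nu_k-s-\nu_k|\le h$. By~\eqref{eq:noiseVC},
\begin{equation}\label{eq:sandwich}
\sqrt{S(a+h)}-r\le\sqrt{\hat S(s+a)}\le\sqrt{S(a-h)}+r\qquad\text{for all }a .
\end{equation}
In Steps 1--3 we assume that the algorithm does not stop, and we take $s$ to be
the maximizer that it selects.

\noindent\textbf{Step 1 (A large gap locates probability mass):}
Let $B:=\hat S(s-h)^{1/2}$, so that $B\ge G>600r$, and let $\rho:=6rB$. Put
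$I:=(-2h,2h]$ and $m:=S(-2h)-S(2h)$. By~\eqref{eq:sandwich} with $a=\pm h$,
\begin{equation}\label{eq:mass}
m\ge(B-r)^2-(B-G+r)^2=(G-2r)(2B-G)\ge598rB\ge99\rho .
\end{equation}
Because $G$ is the largest gap, $\hat S(s-9h)^{1/2}\le B+4G\le5B$.
Then~\eqref{eq:sandwich} gives $S(-7h)^{1/2}\le5B+r$, and hence
$r\sqrt{S(a)}+r^2\le\rho$ for all $a\ge-7h$. Therefore
\begin{equation}\label{eq:local}
\Big|\frac1N\sum_{k<t}g_k\big(\one\{\nu_k>a\}-S(a)\big)\Big|\le\rho
\qquad\text{for all }a\ge-7h .
\end{equation}
This holds for $g_k=\one\{k\in\cT\}$ by~\eqref{eq:noiseVC}. It holds for
$g_k=(\omega_ku^\top\phi_k)^j$, with $|u|_t\le1$ and $j\in\{1,2\}$, by
Lemma~\ref{lem:dev}.

\noindent\textbf{Step 2 (The level $\tau$ is attained near that mass):}
Note that
\[
\psi_h(\nu-c)=\frac1{10h}\int_{c-5h}^{c+5h}\one\{\nu>a\}\,da,
\qquad\text{and put}\qquad
\Psi(c):=\frac1{10h}\int_{c-5h}^{c+5h}S(a)\,da .
\]
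Averaging~\eqref{eq:local} over $a$ gives, for the same choices of $g_k$,
\begin{equation}\label{eq:ramp}
\Big|\frac1N\sum_{k<t}g_k\big(\psi_h(\nu_k-c)-\Psi(c)\big)\Big|\le\rho
\qquad\text{for all }|c|\le2h .
\end{equation}
Since $\psi_h$ is nondecreasing and $|\hat\nu_k-s-\nu_k|\le h$ on $\cT$, we
obtain
\[
\Psi(h)-\rho\le\tau\le\Psi(-h)+\rho .
\]
For $\nu\in I$, both $\psi_h(\nu+2h)-\psi_h(\nu+h)$ and
$\psi_h(\nu-h)-\psi_h(\nu-2h)$ equal $1/10$. For other $\nu$ they are
nonnegative. Thus $\Psi(-2h)-\Psi(-h)$ and $\Psi(h)-\Psi(2h)$ are at least
$m/10\ge\rho$, which yields $\Psi(2h)\le\tau\le\Psi(-2h)$. By continuity,
$\Psi(c)=\tau$ for some $|c|\le2h$. Define
\[
z^\star:=\theta+(b+s+c)e_1\in\cZ,\qquad\text{so that}\qquad
y_k-z^{\star\top}\phi_k=\nu_k-c .
\]

\noindent\textbf{Step 3 (The regression halves the error):}
Let $z^\star+u\in\cZ$ with $|u|_t=h/2$, and put $\Delta_k:=u^\top\phi_k$. The
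last $p-1$ components of $u$ have norm at most $2M^{3/2}$. For any $k\in\cT$ we
have $|\Delta_k|\le h/2$, which gives $|u_1|\le h/2+2M^{5/2}$. As
$h>\delta/4\ge1/(4M)$, it follows that $\|u\|\le17M^{7/2}h$ and
$\lambda\|u\|^2\le h^2/8$. By~\eqref{eq:spread},
\begin{equation}\label{eq:energy}
\sum_{k<t}(\omega_k\Delta_k)^2\ge Nh^2/8 .
\end{equation}
Now expand the loss as
\[
\cL(z^\star+u)-\cL(z^\star)
=-\sum_{k<t}\omega_k\Delta_k\big(\psi_h(\nu_k-c)-\tau\big)+\sum_{k<t}\omega_kR_k,
\]
where
\[
R_k:=\int_{\nu_k-c}^{\nu_k-c-\Delta_k}\big(\psi_h(a)-\psi_h(\nu_k-c)\big)\,da\ge0 .
\]
Since $\tau=\Psi(c)$, inequality~\eqref{eq:ramp} applied to $2u/h$ bounds the
first sum by $Nh\rho/2$ in absolute value.

If $\nu_k\in I$, then $|\nu_k-c|\le4h$. The function $\psi_h$ therefore has slope
$1/(10h)$ within distance $h$ on both sides of $\nu_k-c$, and
\[
R_k\ge\frac1{10h}\int_0^{|\Delta_k|}\min\{a,h\}\,da
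\ge\frac{|\Delta_k|\min\{|\Delta_k|,h\}}{20h}\ge\frac{\omega_k\Delta_k^2}{20h}.
\]
The last inequality uses $\omega_k\le1$ and $\omega_k|\Delta_k|\le h/2$. Next
apply~\eqref{eq:local} to $2u/h$, with $j=2$ and $a=\pm2h$. Together
with~\eqref{eq:energy}, this gives
\[
\sum_{k<t}(\omega_k\Delta_k)^2\one\{\nu_k\in I\}
\ge\frac{mNh^2}8-\frac{\rho Nh^2}2 .
\]
Combining these bounds with~\eqref{eq:mass}, we find
\[
\cL(z^\star+u)-\cL(z^\star)\ge\frac{Nh}{160}(m-84\rho)\ge\frac{15}{160}Nh\rho>h,
\]
because $N\rho>3600Nr^2\ge3600$. By convexity of $\cL$ and $\cZ$, every
$z'\in\cZ$ with $|z'-z^\star|_t\ge h/2$ has $\cL(z')>\cL(z^\star)+h$. The point
selected by the algorithm is therefore within $h/2$ of $z^\star$ in the norm
$|\cdot|_t$. This is~\eqref{eq:inv} for the next pass, with offset $b+s+c$.

\noindent\textbf{Step 4 (The output):}
By induction, $(z_v,h_v)$ satisfies~\eqref{eq:inv}. The first components of
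$\phi_t(d)$ and $\phi_k$ agree, so
\[
\hat\xi_k(v)-v^\top\xi_k=(z_v-\theta-be_1)^\top(\phi_t(d)-\phi_k).
\]
Lemma~\ref{lem:weights} now gives~\eqref{eq:enclose}. If $4h_v>\delta$, the
algorithm stopped with $G\le600r$. Then~\eqref{eq:sandwich}, with $s=0$ and
$h=h_v$, yields
\[
\sqrt{S(a-h)}-\sqrt{S(a+h)}\le\sqrt{\hat S(a-2h)}-\sqrt{\hat S(a+2h)}+2r
\le2G+2r ,
\]
which proves~\eqref{eq:modulus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
If $N>T$, the claim is immediate. Otherwise fix a starting time $s$ and
condition on $\cF_s$. From the first change after $s$ onwards, replace
$\Theta_k$ by $\Theta_s$ and $w_k$ by a fresh draw from $\WW_s$, keeping the
regressors. Whether this replacement is made at time $k$ is determined by
$\cF_k$. The modified data thus form a regression with predictable regressors
and independent disturbances of distribution $\WW_s$, and
Theorem~\ref{thm:learn} applies to them. They agree with the actual data until
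the change. By a union bound over $s$, with probability at least
$1-M^{-2}\ge1-\beta$, every copy is valid at all its $N$-ready pairs before the
first change that follows its start.

Consider one of the $K+1$ intervals on which the environment is constant, and
let $s_0$ be its first time. By Lemma~\ref{lem:weights}, the pair $(t,d_t)$ is
$N$-ready for the copy started at $s_0$ at all but $24pN\ln M$ times of the
interval. At each such time, the copy that is used started in $[s_0,t]$, so its
set is valid. Its width is at most $2401r_N\le\epsilon$. Summing over the
intervals and using $N\le CD/\epsilon^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Steps 1 and 2 prove~(i), and Step 3 proves~(ii).

\noindent\textbf{Step 1 (A narrow set yields an estimator):}
Put $q:=p-1$ and $\Theta=[0\ \ F]$ with $F\in\R^{n\times q}$. Fix a finite
$1/2$-net $\mathcal D$ of the unit sphere of $\R^q$. Let the feedback law select
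$d_t\in\mathcal D$ with the largest $\wid_\delta(\cP_{t+1}(d))$.

Suppose that a set of width at most $\epsilon\le0.1$ contains $\cN(\mu,I)$ and
$\cN(\mu',I)$. Then $\|\mu-\mu'\|\le6\epsilon$. Indeed, otherwise take
$v:=(\mu-\mu')/\|\mu-\mu'\|$ and $A:=\{x:v^\top x>v^\top\mu'\}$. With $\Phi$ the
standard normal distribution function, the width would be at least
$\sqrt{\Phi(5\epsilon)}-\sqrt{1/2}>\epsilon$.

Let $\mathcal B$ be the event that $\wid_\delta(\cP_{t+1}(d_t))\le\epsilon$ for
some $t<T$. At the first such $t$, choose any $\hat F$ with
$\cN(\hat Fd,I)\in\cP_{t+1}(d)$ for all $d\in\mathcal D$. Put $\hat F:=0$ if
there is no such time or matrix. If $\mathcal B$ and the event
in~\eqref{eq:valid} both occur, then
\[
\|F-\hat F\|\le2\max_{d\in\mathcal D}\|(F-\hat F)d\|\le12\epsilon .
\]

\noindent\textbf{Step 2 (No estimator is that accurate):}
Let $c_1:=10^{-6}$, $c_0:=c_1/4$ and $T_\star:=c_1q(n+q)/\epsilon^2$, so that
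$T\le T_\star$. Give $F$ independent $\cN(0,\sigma^2)$ entries, where
$\sigma^2:=q/T_\star$. Conditionally on all the data and on the internal
randomness of the procedure, the rows of $F$ are independent Gaussian vectors
with common covariance
\[
\Sigma=\Big(\sigma^{-2}I+\sum_{t<T}d_td_t^\top\Big)^{-1}.
\]
The trace of $\Sigma^{-1}$ is at most $2T_\star$. Hence $\Sigma$ has $q'\ge q/2$
eigenvalues that are at least $\sigma^2/4$. The centered posterior matrix thus
has norm at least $\sigma\|\Gamma\|/2$, where $\Gamma$ is an $n\times q'$
standard Gaussian matrix. Considering one row or one column shows that
$\|\Gamma\|^2$ dominates a $\chi^2_l$ variable, with
$l:=\max\{n,q'\}\ge(n+q)/3$.

By Anderson's inequality~\cite{Anderson55}, translating a symmetric convex set
cannot increase its measure under a centered Gaussian. With the Chernoff bound
$\Prob(\chi^2_l\le al)\le(ea)^{l/2}$ for $a<1$, this gives
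\[
\Prob(\|F-\hat F\|\le12\epsilon)\le\Prob(\chi_l^2\le1728c_1l)\le0.1 .
\]
Therefore $\Prob(\mathcal B,\ \|F\|\le1)\le\beta+0.1\le0.2$. The standard bound
$\mathbb E\|F\|\le\sigma(\sqrt n+\sqrt q)$ of~\cite[Theorem~7.3.1]{Vershynin18}
gives $\Prob(\|F\|>1)\le\epsilon\sqrt{2/c_1}\le0.1$. Hence, for some $F$ with
$\|F\|\le1$, the probability of $\mathcal B$ is at most $0.2/0.9<1/4$.

\noindent\textbf{Step 3 (A fixed design):}
Choose $u$ with $u^\top\phi_t(d)=1$ and
$\sum_{k<t}\min\{1,(u^\top\phi_k)^2\}\le1+N^\star_t(d)$. Put
\[
\sigma:=1/\|u\|,\qquad\delta_0:=\sigma/2,\qquad m:=\frac1{100(1+N^\star_t(d))}.
\]
Let the first component of $w/\sigma$ have distribution
$m\,\cN(0,1)+(1-m)\,\cN(-L^2,L^2)$, with $L$ large, and let the other components
vanish. We compare $\Theta=0$ with $\Theta=\sigma e_1u^\top$, which has norm $1$.

The squared Hellinger distance, taken as one minus the affinity, is jointly
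convex and is subadditive over products. For $\cN(0,1)$ and $\cN(a,1)$ it equals
$1-e^{-a^2/8}\le\min\{1,a^2\}$. Between the two distributions of
$(x_1,\dots,x_t)$ it is therefore at most
\[
m\,(1+N_t^\star(d))+\sum_{k<t}\frac{(u^\top\phi_k)^2}{8L^2}\le0.02
\]
for large $L$. Their total variation distance is then at most $0.2$. Let $\PP^0$
and $\PP^1$ be the two next-state distributions. Under $\Theta=0$, the set
$\cP_{t+1}(d)$ contains both with probability at least $1-2\beta-0.2\ge0.6$.

Finally, take $A:=\{x:e_1^\top x>\sigma/2\}$. For $\delta\le\delta_0$ and large
$L$, we have $\PP^1(A^\delta)\ge m/2$ and $\PP^0(A)\le0.31m$. The width is thus
at least $(\sqrt{0.5}-\sqrt{0.31})\sqrt m\ge0.15\sqrt m$, which proves~(ii).
\end{proof}

\end{document}
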